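\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Score}{\mathcal{S}}
\newcommand{\Sref}{\mathcal{S}_{\mathrm{ref}}}
\newcommand{\Fisher}{\mathcal{I}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Interpretive Efficiency: A Short Proof of the Local Fisher Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretive efficiency compares what a representation retains about a task with what the full data offer. Katende's local Fisher theorem identifies its limit as the share of Fisher information that survives the representation. We give a short, self-contained proof. The theorem assumes a quadratic expansion whose justification is left to the literature, and we prove the underlying fact too: a channel preserves differentiability in quadratic mean and projects the score function. One elementary inequality replaces both local asymptotic normality and the exceptional-set argument of the standard direct proof. It also gives an explicit remainder that is the same for every channel.
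\end{abstract}

\section{Introduction}

How much of the local information in a statistical model can be read from a representation $Z=\varphi(X)$? \citet{Katende2025} addresses this question through a normalized score $E(\varphi;N)$, called \emph{interpretive efficiency}. Theorem~2 of that paper says that $E(\varphi;N)$ tends to a ratio of projected to full Fisher information. The paper does not designate a main theorem. We take this one, since it is the information-geometric result announced in the title, and comment on the other three in Section~\ref{sec:other}.

Katende's proof has two parts. The first invokes local asymptotic normality (LAN) and the projection of the score function, and asserts that the curvature seen through $Z$ is the projected Fisher information. The second divides one quadratic expansion by another. As printed, the theorem assumes both expansions, so the division alone proves it. We claim no novelty for that step. The work lies in the first part, which is what makes the limit a statement about the information in $Z$.

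The fact behind that part is classical: differentiability in quadratic mean (DQM) passes to any statistic, with the conditional expectation of the score as the new score. \citet{Pollard} gives the history. The fact was asserted by \citet{IH1981}, derived through LAN by \citet{LeCamYang1988}, and also proved by \citet{vdV1988} and \citet{BKRW1993}. A textbook treatment is in \citet[Chapter~1]{LM2008}, and \citet[Lemma~3.1]{Steinberger} treats differentially private kernels using bounds on their densities. The simplest complete proof we know, and the closest to ours, is Pollard's adaptation of van der Vaart's argument \citep[Section~5]{Pollard}. We keep its reduction to the gap between a conditional root mean square and a conditional mean, and its handling of singular mass. Our contribution is the bound on that gap, Lemma~\ref{lem:gap}, which replaces the body of the argument.

We first prove the lemma, then deduce the theorem together with the expansion behind it, and last record some consequences. The main proof is given in full in Sections~\ref{sec:basic} and~\ref{sec:fisher}. The appendices concern only the consequences.

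\subsection{Setup and Assumptions}

Let $(X,Y)$ follow a model $\{P_\theta:\theta\in\Theta\subset\mathbb{R}^d\}$, and fix an interior point $\theta^\star$. Write $P=P_{\theta^\star}$ and $Q_h=P_{\theta^\star+h}$. Expectations and the norm $\|\cdot\|_2$ refer to $P$. Take the Lebesgue decomposition
\[
Q_h=\xi_h^2\,P+Q_h^\perp,\qquad \xi_h\ge0,
\]
and let $\sigma_h$ be the mass of the singular part $Q_h^\perp$.

\begin{assumption}[Differentiability in quadratic mean]\label{ass:dqm}
There is a score function $s\in L^2(P;\mathbb{R}^d)$ such that, as $h\to0$,
\[
\xi_h=1+\tfrac12h^\top s+r_h,\qquad \|r_h\|_2=o(|h|),\qquad \sigma_h=o(|h|^2).
\]
\end{assumption}

This is the usual condition, because for a model with densities $p_\theta$,
\[
\int\bigl(\sqrt{p_{\theta^\star+h}}-\sqrt{p_{\theta^\star}}-\tfrac12h^\top s\sqrt{p_{\theta^\star}}\bigr)^2=\|r_h\|_2^2+\sigma_h .
\]

A \emph{channel} $\varphi$ is any measurable map of the observation, for instance a map of $X$ alone. Its output $Z$ has laws $P^\varphi$ and $Q_h^\varphi$, whose Lebesgue decomposition defines $\xi_h^\varphi$ and $\sigma_h^\varphi$. We identify functions on the output space with functions of $Z$. A Markov kernel $K$ is covered as well: replacing each $P_\theta$ by $P_\theta\otimes K$ leaves $\xi_h$, $s$ and $\sigma_h$ unchanged and makes $Z$ a coordinate.

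\begin{definition}[Efficiency and projected information]
For a task score $\Score(\varphi;N)$ based on $N$ samples and a reference $\Sref(N)>0$, set
\[
E(\varphi;N)=\frac{\Score(\varphi;N)}{\Sref(N)},\qquad
\bar s=\E[s\mid Z],\qquad
\Fisher=\E[ss^\top],\qquad
\Fisher_\varphi=\E[\bar s\bar s^\top].
\]
\end{definition}

The coordinates of $s-\bar s$ are orthogonal to all square-integrable functions of $Z$. Hence $0\preceq\Fisher_\varphi\preceq\Fisher$, and $\bar s=\Pi_\varphi s$, where $\Pi_\varphi$ projects onto the span of the coordinates of $\bar s$. Thus $\Fisher_\varphi$ is the matrix that Katende writes as $\Pi_\varphi\Fisher(\theta^\star)\Pi_\varphi^\top$.

\section{Theoretical Framework}

\subsection{A Basic Property of Conditional Means}\label{sec:basic}

A channel averages likelihood ratios, whereas DQM concerns their square roots. The lemma bounds the cost of exchanging the average and the root. Put
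\[
\omega(y)=\min\{y^2,\ y^4/4\}.
\]

\begin{lemma}[Root mean square versus mean]\label{lem:gap}
For every nonnegative $\xi\in L^2(P)$ and every $Z$,
\[
\Bigl\|\sqrt{\E[\xi^2\mid Z]}-\E[\xi\mid Z]\Bigr\|_2^2\le\E\,\omega(\xi-1).
\]
\end{lemma}

\begin{proof}
Let $\eta=\sqrt{\E[\xi^2\mid Z]}$, $\Delta=\eta-\E[\xi\mid Z]\in[0,\eta]$ and $w=\min\{\Delta,1\}$. Either $w=\Delta$, or $w=1<\Delta\le\eta$. In both cases $w(\eta-1)^2\ge(\Delta-w)^2$, so
\[
w\,\E[(\xi-1)^2\mid Z]=w(\eta-1)^2+2w\Delta\ \ge\ \Delta^2+w^2 .
\]
Since $w$ is a function of $Z$, this gives $\E\Delta^2\le\E[w(\xi-1)^2-w^2]$. Finally, $wy^2-w^2\le\omega(y)$ for all $w\in[0,1]$.
\end{proof}

\subsection{Relationships to Information Measures}\label{sec:relations}

\subsubsection{The local Fisher expansion}\label{sec:fisher}

Part~(b) below is Theorem~2 of \citet{Katende2025}, without the LAN hypothesis. Part~(a) is the classical fact behind it, with a remainder that does not depend on the channel.

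\begin{theorem}[Projected Fisher information and local efficiency]\label{thm:main}
Let Assumption~\ref{ass:dqm} hold, and let $\varphi$ be any channel.
\begin{enumerate}[label=(\alph*)]
\item The model for $Z$ is DQM with score $\bar s$ and Fisher information $\Fisher_\varphi$. More precisely, $\sigma_h^\varphi\le\sigma_h$ and
\begin{equation}\label{eq:uniform}
\bigl\|\xi_h^\varphi-1-\tfrac12h^\top\bar s\bigr\|_2
\le\varepsilon(h):=\sqrt{\sigma_h}+3\|r_h\|_2+\sqrt{\E\,\omega(h^\top s)}=o(|h|).
\end{equation}
\item Let $h=tu$ with $u^\top\Fisher u>0$, which allows every $u\ne0$ in a regular model. Suppose that
\begin{equation}\label{eq:expansions}
\Score(\varphi;N)=h^\top\Fisher_\varphi h+o(|h|^2),\qquad
\Sref(N)=h^\top\Fisher h+o(|h|^2)
\end{equation}
as $N\to\infty$ and $t\to0$. Then, in the same limit,
\[
E(\varphi;N)\longrightarrow\frac{u^\top\Fisher_\varphi u}{u^\top\Fisher u}\in[0,1].
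\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the definition of conditional expectation, the image of $\xi_h^2P$ has $P^\varphi$-density $\eta^2=\E[\xi_h^2\mid Z]$, with $\eta\ge0$. The image of $Q_h^\perp$ consists of a density $\gamma\ge0$ and the singular mass $\sigma_h^\varphi$, so $\E\gamma+\sigma_h^\varphi=\sigma_h$. Thus $\xi_h^\varphi=\sqrt{\eta^2+\gamma}$ lies between $\eta$ and $\eta+\sqrt\gamma$. Now write
\[
\xi_h^\varphi-1-\tfrac12h^\top\bar s
=(\xi_h^\varphi-\eta)+\bigl(\eta-\E[\xi_h\mid Z]\bigr)+\E[r_h\mid Z].
\]
The squared norms of the three terms are at most $\sigma_h$, $\E\,\omega(\xi_h-1)$ by Lemma~\ref{lem:gap}, and $\|r_h\|_2^2$. Since $|a+b|\le2\max\{|a|,|b|\}$ and $\omega(y)$ increases with $|y|$,
\begin{equation}\label{eq:omega}
\omega(a+b)\le\omega(2a)+4b^2 .
\end{equation}
Hence $\E\,\omega(\xi_h-1)\le\E\,\omega(h^\top s)+4\|r_h\|_2^2$, which gives the inequality in~\eqref{eq:uniform}. By dominated convergence,
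\[
|h|^{-2}\,\E\,\omega(h^\top s)\le\E\min\{|s|^2,\ |h|^2|s|^4\}\longrightarrow0 .
\]

(b) Cancelling $t^2$ gives $E(\varphi;N)=\bigl(u^\top\Fisher_\varphi u+o(1)\bigr)/\bigl(u^\top\Fisher u+o(1)\bigr)$.
\end{proof}

\paragraph{Remarks.}
Katende does not specify how the remainders in~\eqref{eq:expansions} depend on $N$. The proof works in whichever sense they are assumed small: in the joint limit, in an iterated limit, in probability or almost surely. If they are small only for each fixed $N$, then $t\to0$ must come first, as the remainder $t^2\min\{N|t|,1\}$ shows.

By~(a), any functional that has the Fisher form as its quadratic term on all DQM models satisfies both expansions in~\eqref{eq:expansions}. The basic case is $4H^2$, where $H^2(Q_h,P)=\|\xi_h-1\|_2^2+\sigma_h$ is the squared Hellinger distance. The triangle inequality gives
\begin{equation}\label{eq:hellinger}
\Bigl|\,2H(Q_h^\varphi,P^\varphi)-\sqrt{h^\top\Fisher_\varphi h}\,\Bigr|\le4\varepsilon(h).
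\end{equation}
As $\Fisher_\varphi\preceq\Fisher$, it follows that $4H^2(Q_h^\varphi,P^\varphi)=h^\top\Fisher_\varphi h+o(|h|^2)$ uniformly in $\varphi$. For this score the convergence in~(b) needs only DQM and is uniform over all channels.

\subsubsection{Compatibility with divergence scores}

Let $f:(0,\infty)\to[0,\infty)$ be convex, with $f(1+x)=x^2+o(x^2)$. Put $f(0)=f(0+)$ and $f'(\infty)=\lim_{x\to\infty}f(x)/x$. The associated divergence is
\[
D_f(Q_h\|P)=\E f(\xi_h^2)+f'(\infty)\,\sigma_h,\qquad \infty\cdot0=0 .
\]
For these scores the first hypothesis in~\eqref{eq:expansions} follows from the second.

\begin{proposition}[The channel expansion is automatic]\label{prop:f}
Let Assumption~\ref{ass:dqm} hold. If $D_f(Q_h\|P)=h^\top\Fisher h+o(|h|^2)$, then
\[
D_f(Q_h^\varphi\|P^\varphi)=h^\top\Fisher_\varphi h+o(|h|^2)\quad\text{uniformly in }\varphi .
\]
The premise always holds when $f(0)$ and $f'(\infty)$ are finite.
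\end{proposition}

\begin{proof}[Sketch]
When both constants are finite, $\omega$ controls the difference between $D_f$ and $4H^2$. In general, split off the tails of $f$ and apply data processing to them. Appendix~\ref{app:f} has the full proof.
\end{proof}

The proposition applies to twice the Kullback--Leibler divergence. Its last sentence applies to eight times the Jensen--Shannon divergence. That divergence is the mutual information between the observation and a fair label choosing between $\theta^\star$ and $\theta^\star+h$.

\subsection{Asymptotics and Finite-Sample Guarantees}\label{sec:other}

Theorems~1 and~3 of \citet{Katende2025} follow by dividing assumed bounds and assumed limits, and we have nothing to shorten there. Theorem~4, on concentration, fails as printed (Example~\ref{ex:conc}). Here is a replacement for a fixed channel and sample-mean scores. It does not address learned critics. Call $W$ $(\nu,b)$-sub-exponential, with $\nu,b>0$, if $\E e^{\lambda(W-\E W)}\le e^{\nu^2\lambda^2/2}$ for $|\lambda|\le1/b$.

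\begin{proposition}[Concentration of the clipped ratio]\label{prop:conc}
Let $U$ and $V>0$ each be an average of $N$ independent $(\nu,b)$-sub-exponential variables, with $0\le\mu=\E U\le\rho=\E V$. Let $\widetilde E$ be the point of $[0,1]$ nearest to $U/V$. For $\delta\in(0,1)$ and $L=\log(4/\delta)$, with probability at least $1-\delta$,
\[
\bigl|\widetilde E-\mu/\rho\bigr|\le\frac2\rho\Bigl(\nu\sqrt{2L/N}+bL/N\Bigr).
\]
\end{proposition}

\begin{proof}[Sketch]
The error is at most $(|U-\mu|+|V-\rho|)/\rho$, and Chernoff's bound controls each term. Appendix~\ref{app:conc} has the full proof.
\end{proof}

\section{Minimal Examples}

The first example separates two ways of averaging over directions. The second shows why Proposition~\ref{prop:conc} clips the ratio.

\begin{example}[One coordinate of a Gaussian vector]
\textbf{Model.} Let $X\sim\mathcal N(\theta,\operatorname{diag}(1,1/4))$ and $Z=X_1$. Then $\Fisher=\operatorname{diag}(1,4)$ and $\Fisher_\varphi=\operatorname{diag}(1,0)$.

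\textbf{Efficiency.} The limit in direction $u$ is $u_1^2/(u_1^2+4u_2^2)$. Its mean over the unit circle is $1/3$, while $\operatorname{tr}\Fisher_\varphi/\operatorname{tr}\Fisher=1/5$. So the trace ratio in Appendix~B of \citet{Katende2025} is not the mean of the directional limits. It is obtained, in any model, by averaging each expansion in~\eqref{eq:expansions} over the sphere $|h|=t$ before dividing.
\end{example}

\begin{example}[A small denominator]\label{ex:conc}
\textbf{Model.} Take one channel and an odd $N$. Let $U$ be the mean of $N$ independent fair signs. Independently, let $V$ be the mean of $N$ independent unit exponentials. The hypotheses of Katende's Theorem~4 hold, with population ratio $0$.

\textbf{Deviation.} We have $|U|\ge1/N$, and $\Pr(V\le x)\ge(x/2)^N$ for $0<x\le1$. So $|U/V|\ge1/(Nx)$ with probability greater than $\delta=\frac12(x/2)^N$. The radius claimed at this $\delta$ is $O(\log(1/x))$, which is too small as $x\to0$.
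\end{example}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses the Lebesgue decomposition, basic properties of conditional expectation and dominated convergence. Unlike Katende's argument, it does not expand a log-likelihood or appeal to the theory of LAN, and it derives the projected curvature.

The closer comparison is with the van der Vaart--Pollard proof, which must also show that $\E\Delta^2=o(|h|^2)$. That proof bounds the conditional variance of $\xi_h$ and relates it to $\Delta$. It then introduces events on which the conditional mean is at least $1/2$ and the conditional standard deviation is at most $\epsilon$. It shows that these events have probability tending to one, estimates $\Delta$ on them and on their complements, and lets first $h$ and then $\epsilon$ tend to zero. Its dominating function depends on the channel.

Lemma~\ref{lem:gap} removes the variance estimate, the events, the auxiliary parameter and the iterated limit. The channel disappears from the bound before any limit is taken, so uniformity needs no further argument. Optimizing over a clipped weight is a familiar device: $\max_{0\le w\le1}(wx-w^2)$, for $x\ge0$, is a rescaling of the loss of \citet{Huber1964}. We do not know an earlier use of it for this problem.

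\section{Conclusion}

The local Fisher theorem for interpretive efficiency consists of a division and a classical fact about channels. That fact follows from one inequality for conditional means, with a remainder that is explicit and common to all channels. For divergence scores, the assumed expansion of the channel score can therefore be dropped.

\appendix

\section{Proofs of Section~\ref{sec:relations}}\label{app:f}

\begin{proof}[Proof of Proposition~\ref{prop:f}]
\emph{A uniform bound.} The function $\psi(y)=\max_{0\le w\le1}(wy^2-w^2)$ is convex. It equals $y^4/4$ for $y^2\le2$ and $y^2-1$ otherwise, so $\psi\le\omega\le2\psi$. Conditional Jensen gives $\E\,\omega(h^\top\bar s)\le2\E\,\omega(h^\top s)$. By~\eqref{eq:omega} and~\eqref{eq:uniform},
\[
\E\,\omega(\xi_h^\varphi-1)\le2\E\,\omega(h^\top s)+4\varepsilon(h)^2\le6\varepsilon(h)^2 .
\]

\emph{Finite $f(0)$ and $f'(\infty)$.} On $y\ge-1$, the function $f((1+y)^2)$ is $O(1+y^2)$, and near zero it is $4y^2+o(y^2)$. So for every $a>0$ there is a constant $C_a$ with
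\[
|f((1+y)^2)-4y^2|\le ay^2+C_a\,\omega(y),\qquad y\ge-1 .
\]
Put $y=\xi_h^\varphi-1$ and integrate. With $H=H(Q_h^\varphi,P^\varphi)$,
\[
|D_f(Q_h^\varphi\|P^\varphi)-4H^2|\le aH^2+6C_a\varepsilon(h)^2+(4+f'(\infty))\sigma_h .
\]
By~\eqref{eq:hellinger}, $4H^2=h^\top\Fisher_\varphi h+o(|h|^2)=O(|h|^2)$ uniformly in $\varphi$. Since $a$ is arbitrary, the conclusion follows without the premise. Taking $\varphi$ to be the identity on the observation gives the premise itself.

\emph{General $f$.} Let $f_0$ agree with $f$ on $[1/2,2]$ and continue along supporting lines at the two endpoints. The previous case applies to $f_0$, and $f_1=f-f_0$ is convex, nonnegative and zero on $[1/2,2]$. The data-processing inequality states that $D_g(Q^\varphi\|P^\varphi)\le D_g(Q\|P)$ for all probability laws $P,Q$, all channels $\varphi$ and all convex $g$ on $(0,\infty)$ with $g(1)=0$ \citep{LV2006}. Therefore
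\[
0\le D_{f_1}(Q_h^\varphi\|P^\varphi)\le D_f(Q_h\|P)-D_{f_0}(Q_h\|P)=o(|h|^2).
\]
Adding the expansion for $f_0$ completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:other}}\label{app:conc}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
If $\widetilde E>\mu/\rho$, then $\widetilde E>0$, so $\widetilde EV\le U$ and
\[
\rho\widetilde E-\mu\le(U-\mu)+\widetilde E(\rho-V).
\]
If $\widetilde E<\mu/\rho$, then $\widetilde E<1$, so $\widetilde EV\ge U$ and the reverse inequality holds. In either case,
\[
|\rho\widetilde E-\mu|\le|U-\mu|+|V-\rho| .
\]
For $0<\lambda\le1/b$, the exponential Markov inequality shows that each of $\pm(U-\mu)$ and $\pm(V-\rho)$ exceeds $L/(N\lambda)+\nu^2\lambda/2$ with probability at most $e^{-L}=\delta/4$. With $\lambda=\min\{\nu^{-1}\sqrt{2L/N},\,1/b\}$, this threshold is at most $\nu\sqrt{2L/N}+bL/N$. A union bound finishes the proof.
\end{proof}

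\end{document}
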